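# Nearly Tight Oracle Bounds for Multi-Objective Matroid Basis with a Fixed Number of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matroid on $m$ elements and a fixed number $k$ of budgets, the scheme of Grandoni, Ravi and Singh finds, in time $m^{O(k^2/\epsilon)}$, a basis of at least optimal weight that exceeds each budget by a factor of at most $1+\epsilon$. We determine how far this exponent can be lowered when the matroid is given by an independence oracle. For every fixed $k$, the answer is $\epsilon^{-k/(k+1)}$, up to a factor polylogarithmic in $1/\epsilon$. We construct instances with $\Theta(\epsilon^{-k/(k+1)})$ elements that require exponentially many queries. We then show that this construction is nearly the worst possible, by giving a deterministic scheme with running time $m^{\tilde O(\epsilon^{-k/(k+1)})}$ and no loss in weight.

## 1 Introduction

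Approximation schemes for budgeted problems usually guess the long elements of an optimal solution and round a linear program for the rest. Guessing about $1/\epsilon$ elements puts $1/\epsilon$ in the exponent of the running time. We ask how much of this cost is necessary.

In MULTI-OBJECTIVE MATROID BASIS, the input is a matroid $\mathcal M$ on a set $E$ of $m$ elements, given by an independence oracle. Each element has a weight $w(e)\in\mathbb Q_+$ and a length vector $\ell(e)=(\ell^1(e),\dots,\ell^k(e))\in\mathbb Q_+^k$. Given positive budgets $L_1,\dots,L_k$, let

$$\mathrm{OPT}:=\max\{w(B): B\text{ a basis},\ \ell^i(B)\le L_i\text{ for }1\le i\le k\}.$$

We assume that a feasible basis exists. Throughout, $k$ is fixed, constants may depend on $k$, and $\tilde O(\cdot)$ hides a factor $(\log(2/\epsilon))^{O(1)}$.

**Our Results.** Grandoni, Ravi and Singh [10, Theorem 2] obtain weight at least OPT and lengths at most $(1+\epsilon)L_i$ in time $m^{O(k^2/\epsilon)}$. Our first theorem limits any improvement.

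**Theorem 1.** *For fixed $k\ge1$ and every sufficiently small $\epsilon>0$, there is a family of instances with $m=\Theta(\epsilon^{-k/(k+1)})$ elements with the following property. Any randomized algorithm that, with probability at least $2/3$, returns a basis $B$ with $w(B)\ge(1-\epsilon)\mathrm{OPT}$ and $\ell^i(B)\le(1+\epsilon)L_i$ for all $i$ makes $2^{m-O(\log m)}$ independence queries in the worst case.*

Most of the paper is spent proving that the exponent $k/(k+1)$ is the right one.

**Theorem 2.** *For fixed $k\ge1$ and every $\epsilon\in(0,1]$, a deterministic algorithm returns a basis $B$ with $w(B)\ge\mathrm{OPT}$ and $\ell^i(B)\le(1+\epsilon)L_i$ for all $i$. Its running time is $m^{\tilde O(\epsilon^{-k/(k+1)})}$ times a polynomial in the input length.*

Thus, among query bounds $m^{g(\epsilon)}$ valid for all $m$, the best $g$ is $\epsilon^{-k/(k+1)}$ up to polylogarithmic factors. This is $\epsilon^{-2/3}$ for two budgets and $\epsilon^{-3/4}$ for three. The answer is the same whether the weight must be optimal or only $(1-\epsilon)$-approximate.

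Theorem 2 also applies to spanning trees, but Theorem 1 does not. Theorem 1 leaves room for running times $f(\epsilon)\,m^{O(1)}$, although it forces $f(\epsilon)=2^{\Omega(\epsilon^{-k/(k+1)})}$.

**Our Techniques.** The lower bound hides one basis among the many subsets of a $k$-dimensional grid that have the same sum.

For the upper bound, we guess only the elements longer than $\epsilon^{k/(k+1)}$ times a budget. The other elements fall into $t=\tilde O(\epsilon^{-k/(k+1)})$ classes of diameter slightly below $\epsilon$. Guessing how many elements to take from each class is not enough: adjacent vertices of the resulting matroid intersection polytope can differ in every class, so rounding can cost about $t\epsilon$.

Instead, we maintain a known set $A$ and an unknown good basis $B$. We move $B$, almost without changing its lengths, until it is nearly the greedy basis of an ordering with a short description. That greedy basis is the next $A$, and the distance between $A$ and $B$ halves. The ordering is built by repeatedly refining an ordered partition, and a volume argument bounds the number of refinements. That argument needs small numbers, so we first compress the weights in a way that loses nothing in the objective.

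**Related Work.** Bansal and Nagarajan [2] reduced the exponent to $O(k^{1.5}/\epsilon)$ with a randomized algorithm that approximates every criterion. Linhares and Swamy [12] obtained the same bound with one criterion kept exact. We know of no earlier exponent sublinear in $1/\epsilon$ for several budgets and general matroids. For spanning trees, a fully polynomial scheme exists if the weight is also approximated [15].

For $k=1$, Hassin and Levin [11] and Doron-Arad, Shachnai and Shmerler [6] combine class counts with matroid intersection. They meet the budget and approximate the weight in time $(1/\epsilon)^{O(1/\epsilon)}m^{O(1)}$, which is incomparable with Theorem 2. Doron-Arad, Kulik and Shachnai [5] ruled out a fully polynomial scheme for $k=1$. The construction in Theorem 1 is theirs, carried from an interval to a grid. The proximity theorems of [7,13] concern exact constraints on discrete labels, where classes have diameter zero.

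Our proof borrows several ideas: the exchange graph on classes [4], directed region growing [17], the interplay of low diameter and negative cycles [3], and contraction across weight scales [14]. The use of short cycles in Section 4.4 is inspired by [8]. See [16] for the standard facts on matroids and polyhedra that we use, and [1] for the theorems of John and Brunn.

## 2 The Lower Bound

*Proof.* (Theorem 1) Let $q$ be the largest integer with $kq^{k+1}<1/\epsilon$. Set $E=\{1,\dots,q\}^k$, $m=q^k$ and $\rho=\lfloor m/2\rfloor$. An element $e$ has length vector $\ell(e)=e$ and weight $w(e)=\sum_i e_i$.

The $\rho$-subsets of $E$ have at most $(mq)^k$ different length vectors. Hence some vector $L$ is shared by at least $\binom m\rho/(mq)^k=2^{m-O(\log m)}$ of them. Take $L$ as the budget vector, and let $\mathcal S$ be the family of $\rho$-sets of length $L$.

For $S\in\mathcal S$, declare independent in $\mathcal M_S$ all sets of size at most $\rho$ except those in $\mathcal S\setminus\{S\}$. The only nontrivial case of the augmentation axiom is a set $I$ of size $\rho-1$ and an independent $\rho$-set $B\not\supseteq I$. Then $|B\setminus I|\ge2$. As length vectors are distinct, at most one $e\in B\setminus I$ has $I+e\in\mathcal S$. So $\mathcal M_S$ is a matroid.

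Here $\mathrm{OPT}=\sum_iL_i\le kmq<1/\epsilon$. By integrality, an acceptable output $B$ has $\ell(B)\le L$ and $w(B)\ge\sum_iL_i$. This forces $\ell(B)=L$, and therefore $B=S$.

Fix the random bits of an algorithm that makes at most $T$ queries. Run it, for at most $T$ queries, against the oracle that declares every member of $\mathcal S$ dependent. Its run on $\mathcal M_S$ is identical unless $S$ is among the sets queried. It therefore succeeds for at most $T+1$ choices of $S$. Averaging over the random bits gives $T+1\ge\frac23|\mathcal S|$. ∎

## 3 A Nearly Matching Approximation Scheme

Scale the budgets to $1$. By decreasing $\epsilon$ by a constant factor, we may assume that it is sufficiently small and that $\epsilon^{-1/(k+1)}$ is an integer. We may also assume $m\ge\epsilon^{-1/2}$, since otherwise we can try all subsets. Put

$$\delta=\epsilon^{k/(k+1)},\qquad n=24k^2/\epsilon,\qquad l=\lceil\log_2n\rceil .$$

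A *word* consists of $O(\log m)$ bits. An object is *specified by $s$ words* if a fixed polynomial-time procedure computes it from those words and the data already available. Guessing it costs a factor $m^{O(s)}$. The parameters $c$ and $t$ below are those of Lemma 2.

> **Algorithm for Multi-Objective Matroid Basis**
>
> *Preprocessing*
>
> (a) Round the lengths and perturb the weights. Guess the elements of an optimal basis with $\|\ell(e)\|_\infty>\delta$ and contract them. Delete all other elements with $\|\ell(e)\|_\infty>\delta$.
>
> (b) Guess the set $A$ of Lemma 1.
>
> *Halving*
>
> (c) At most $l$ times, guess the set $A'$ of Lemma 2 and replace $A$ by $A'$.
>
> *Completion*
>
> (d) List all sets $B$ with $|A\triangle B|<ct$, and add the contracted elements to each. Over all guesses, return the heaviest listed basis whose original lengths are at most $1+\epsilon$.

**Analysis.** In Step (a), round all lengths down to multiples of $\epsilon/4m$. The theorem of Frank and Tardos [9] gives, in polynomial time, integer weights with $m^{O(1)}$ bits that order all subsets as $w$ does. Use these weights. Then number the elements $1,\dots,m$ and replace $w(e)$ by $U^mw(e)+U^{e-1}$, where $U=1+k!(4m/\epsilon)^k$. Strict comparisons between subsets are preserved, and

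$$w\cdot z\ne0\quad\text{for all } z\in\mathbb Z^E \text{ with } 0<\|z\|_\infty<U. \tag{1}$$

At most $k/\delta$ elements are guessed. From now on, $\mathcal M$ and $E$ refer to the remaining minor, and $O$ is the remaining part of the optimal basis.

**Lemma 1.** *There are a basis $B$ and a set $A$, the latter specified by $O(1)$ words, with $w(B)\ge w(O)$, $\ell^i(B)\le\ell^i(O)+\epsilon/4$ for all $i$, and $|A\triangle B|\le n$.*

*Proof.* For any $y\in\mathbb R^k$, at most $3k$ elements are tied with another element under $w-y\cdot\ell$. Otherwise there are $k+1$ disjoint tied pairs. By Cramer's rule, their length differences have an integer dependency with coefficients smaller than $U$ in absolute value, which contradicts (1).

Let $E'=\{e:\|\ell(e)\|_\infty\le\epsilon/12k\}$ and $H=O\setminus E'$, so that $|H|\le n/2$. Maximize $w\cdot x$ over the base polytope of $(\mathcal M/H)|E'$ subject to $\ell(x)\le\ell(O\cap E')$. By duality, for some $y$, an optimal $x$ is a convex combination of bases maximizing $w-y\cdot\ell$. These bases agree outside the tied elements. One of them, $B_1$, has $w(B_1)\ge w\cdot x$, and each of its lengths exceeds that of $x$ by at most $3k\cdot\epsilon/12k$. Set $B=B_1\cup H$.

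The basis $B_1$ is greedy for some ordering by decreasing $w-y\cdot\ell$. Let $A$ be the greedy basis of $\mathcal M|E'$ for that ordering. Then $B_1\subseteq A$ and $|A|\le|B|$, so $|A\triangle B|\le2|H|$. The ordering is determined by a face of an arrangement of $O(m^2)$ hyperplanes in $\mathbb R^k$ and one of at most $(3k)!$ ways to break ties. ∎

The next lemma is proved in Section 4.

**Lemma 2.** *There are $c=O(1)$ and $\Lambda=l^{O(1)}$ with the following property. Let $\eta>0$ and $t=2(\lfloor\delta/\eta\rfloor+1)^k$. Suppose that a set $A$ and a basis $B$ satisfy $ct\le r:=|A\triangle B|\le n$. Then there are a basis $B'$ and a set $A'$, the latter specified by $A$ and $\tilde O(t)$ words, such that*

$$w(B')\ge w(B),\qquad\|\ell(B')-\ell(B)\|_\infty\le\Lambda\eta,\qquad|A'\triangle B'|\le r/2 .$$

*Proof.* (Theorem 2) Take $\eta=\epsilon/(2l\Lambda)$, so that $t=\tilde O((\delta/\epsilon)^k)=\tilde O(\epsilon^{-k/(k+1)})$. Starting from Lemma 1, at most $l$ applications of Lemma 2 bring the distance below $ct$. Step (d) then lists a basis of weight at least OPT. Its lengths are at most $1+\epsilon/4+\epsilon/4+l\Lambda\eta=1+\epsilon$. The guesses and Step (d) use $\tilde O(\epsilon^{-k/(k+1)})$ words in total. ∎

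## 4 Halving the Distance

Set $D=l^9$, $\gamma=l^{-12}$, $N=l^{22}$ and $\lambda=10l$. As $\epsilon$ is small, $l$ is large and $N\le n$. Also $t\le r\le n$.

### 4.1 States and Cuts

Cover $[0,\delta]^k$ by half-open grid cubes of side $\eta$. The elements whose length vectors lie in one cube form two *classes*: those in $A$ and those outside $A$. There are $t$ classes, some possibly empty. A *potential* is a function on classes, also viewed as a function on $E$.

The elements of $C\triangle A$ are *flipped* in $C$. Every basis with the same class counts as $B$ has exactly $r$ flipped elements. Two such bases satisfy $|C\setminus C'|\le r$ and $\|\ell(C)-\ell(C')\|_\infty\le\eta|C\setminus C'|$.

A *state* $(C,X,\mathcal P)$ consists of such a basis $C$, a set $X\subseteq C\triangle A$ of *exceptions*, and an ordered partition $\mathcal P$ of $E$ into *blocks*. It must satisfy:

$(*)$ If $b\in C\setminus X$, $a\notin C\cup X$, and $C-b+a$ is a basis, then the block of $b$ does not come after the block of $a$.

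The algorithm will know $\mathcal P$, but not $C$ or $X$.

Consider any weight function that is constant on blocks and strictly decreasing along $\mathcal P$. Condition $(*)$ says that $C$ maximizes it among the bases that agree with $C$ on $X$. Hence the bases that agree with $C$ on $X$ and have the same block counts are the vertices of a face $\Phi$ of the base polytope.

Let $\mathcal F$ consist of those vertices that also have the class counts of $B$. Any member of $\mathcal F$ can replace $C$ in the state. Enlarging $X$ or refining $\mathcal P$ can only shrink $\mathcal F$. By Edmonds' matroid intersection theorem, prescribing integer sums on the parts of a partition of $E$ cuts $\Phi$ in an integral polytope.

A pair $(b,a)$ as in $(*)$ is *live* if $a$ and $b$ share a block. The *exchange graph* has the classes as nodes, and an arc from the class of $b$ to the class of $a$ for each live pair. Loops and parallel arcs are allowed. For $f:E\to\mathbb R$, this arc has *value* $\partial f(b,a)=f(a)-f(b)$. Subtracting a potential from $f$ does not change the value of a cycle. A directed cycle is *short* if it has at most $N$ arcs.

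**Lemma 3.** *If a short cycle has $f$-value $v>0$, then some $C'\in\mathcal F$ has $|C'\triangle C|\le2N$ and $f(C')\ge f(C)+v/N$.*

*Proof.* Average the bases $C-b+a$ over the arcs of the cycle. The average lies in $\Phi$ and has the class counts of $B$. By integrality, it is a convex combination of members of $\mathcal F$, all of which agree with $C$ off the cycle. Take the best of them. ∎

To *discard* a class is to add its flipped elements to $X$ and delete the arcs using them. Its remaining elements are all in $C$ or all outside $C$, so the class then lies on no directed cycle.

**Lemma 4.** *In any subgraph of the exchange graph, one can discard classes so that every strong component has diameter at most $D$. Even if this is repeated, with arbitrary arc deletions in between, only $O(r/l^7)$ exceptions are created in total.*

*Proof.* Give each class a mass of one plus its number of flipped elements. The total mass is at most $2r$. Suppose that $\operatorname{dist}(u,v)>D$ in a strong component $W$. Within $W$, the out-ball of $u$ and the in-ball of $v$ of radius $\lfloor D/2\rfloor$ are disjoint, so one of them has at most half the mass of $W$.

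Grow that ball from its center. Masses lie between $1$ and $2n$, so some layer has mass $O(l/D)$ times that of the ball inside it. Discard this layer and charge its mass to the inner ball. For each charged class, the mass of its strong component at least halves. Each class is therefore charged $O(l)$ times, and the total is $O(rl^2/D)$. ∎

**Lemma 5.** *Consider a subgraph of the exchange graph whose strong components have diameter at most $D$. Suppose that $|\partial f|\le\tau$ on its arcs, where $\tau>0$, and that no short cycle has value above $\tau/N$. Then there is a potential $\pi$ with $|\pi|\le3t\tau$ such that $\partial(f-\pi)\le\gamma\tau$ on all arcs, and $\partial(f-\pi)<-\tau$ on arcs between different strong components.*

*Proof.* Suppose that a cycle has mean value above $\gamma\tau$. Going around it, repeatedly if necessary, gives a walk with $N-D$ arcs and value above $\gamma\tau(N-D)\ge(D+1)\tau$. Close this walk with at most $D$ arcs. The closed walk has value above $\tau$ and splits into at most $N$ short cycles, a contradiction.

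We can therefore define $\pi(i)$ as the maximum of $\sum(\partial f-\gamma\tau)$ over walks ending at $i$, including the empty walk. Then $0\le\pi\le t\tau$ and $\partial(f-\pi)\le\gamma\tau$. Finally, add to $\pi$, on each strong component, $2\tau$ times its position in a topological order. ∎

We refine partitions as follows. Let $f$ and $\beta\ge0$ be functions on $E$, let $s>0$, and let $\theta\in[0,1)$. For $Y\subseteq E$, let $f_Y$ equal $f+\beta$ on $Y$ and $f-\beta$ elsewhere. The *level* of a number $x$ is $\lfloor x/s+\theta\rfloor$. A *cut* splits each block by decreasing level of $f_A$, and adds to $X$ every $e$ for which $f_A(e)$ and $f_C(e)$ have different levels. Only flipped elements can be added.

**Lemma 6.** *If $\partial f(b,a)\le\beta(a)+\beta(b)$ for every live pair, then a cut yields a state. Elements $a,b$ in a common new block satisfy $|f(a)-f(b)|<s+\beta(a)+\beta(b)$. For uniformly random $\theta$, a flipped element $e$ is added to $X$ with probability at most $2\beta(e)/s$.*

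*Proof.* The hypothesis says that $f_C(a)\le f_C(b)$ for live pairs. Outside the new $X$, the levels of $f_A$ and $f_C$ agree, which gives $(*)$. The other claims follow from the definition. ∎

Even when polynomially many cuts share one $\theta$, only polynomially many partitions arise as $\theta$ varies. So the choice of $\theta$ costs one word.

### 4.2 Compressing the Weights

**Lemma 7.** *There are a state $(C,X,\mathcal P)$ and a function $\bar w:E\to\{0,\dots,n^{O(1)}\}$ such that:*

1. *$|X|=O(r/l)$ and $|C\triangle B|\le2N$;*
2. *every $C'\in\mathcal F$ with $\bar w(C')\ge\bar w(C)$ has $w(C')\ge w(B)$;*
3. *$\mathcal P$ and $\bar w$ are specified by $\tilde O(t)$ words.*

We descend through the scales of $w$ until a short cycle gains enough weight to pay for rounding $w$. There may be many scales, but each class needs attention at only $O(l^2)$ of them.

*Proof.* **Scales.** Start from the state $(B,\emptyset,\{E\})$, with exchange graph $G_0$, and let $\pi_0=0$. Put $\tau_j=2^{\lambda+1-j}N^2\max_e|w(e)|$. We maintain $|\partial(w-\pi_j)|\le\tau_j$ on $G_j$.

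At step $j$, apply Lemma 4 to $G_j$, obtaining $H_j$. Stop and set $J=j$ if $H_j$ has a short cycle $\Gamma$ of $w$-value above $\tau_j/N$, or if $2^\lambda\tau_jr<1$. Otherwise apply Lemma 5 to $w-\pi_j$ on $H_j$, and add the resulting potential to $\pi_j$ to get $\pi_{j+1}$. Let $G_{j+1}$ consist of the arcs of $H_j$ with $\partial(w-\pi_{j+1})\ge-\tau_{j+1}$.

We have $\lambda\le J\le m^{O(1)}$. Let $X_0$ be the set of all exceptions created, so that $|X_0|=O(r/l^7)$.

Call the weak components of $G_j$ the *$j$-groups*. These partitions of the classes become finer as $j$ grows. For $j\ge1$, each $j$-group lies in a strong component of $H_{j-1}$.

**One potential for all scales.** Working from $J$ down to $0$, choose a forest $Q$ of arcs (ignoring directions) that contains a spanning forest of every $G_j$. Choose a potential $\pi^*$ with $\partial(w-\pi^*)=0$ on $Q$. Following paths in $Q$ shows that

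$$\pi^*-\pi_j\text{ varies by at most }(t-1)\tau_j\text{ on each }j\text{-group},\qquad|\partial(w-\pi^*)|\le t\tau_j\text{ on }G_j. \tag{2}$$

For $j<q\le J$ we also have

$$\pi^*-\pi_{j+1}\text{ varies by at most }D\gamma\tau_j+2Dt\tau_q\text{ on each }q\text{-group}. \tag{3}$$

Indeed, two classes in a $q$-group are joined, in each direction, by a path of at most $D$ arcs of $H_{q-1}\subseteq H_j$. On each such arc, $\partial(\pi^*-\pi_{j+1})=\partial(w-\pi_{j+1})-\partial(w-\pi^*)\le\gamma\tau_j+t\tau_{q-1}$.

Next, every arc of $G_0$ that avoids $X_0$ and has both ends in one $q$-group satisfies

$$\partial(w-\pi^*)\le2Dt\tau_q. \tag{4}$$

For arcs of $G_q$ this follows from (2). Any other such arc lies in $H_j\setminus G_{j+1}$ for some $j<q$. By (3), its value is then at most $-\tau_j/2+D\gamma\tau_j+2Dt\tau_q$.

**The functions used for cutting.** Let $0\le j\le J-\lambda$. Within each $j$-group, choose one $(j+\lambda)$-group as its *core*: the one containing $\Gamma$ if there is one, and otherwise one with the most classes. Classes outside the cores are *active at $j$*.

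If a class is active at $j$, then between steps $j$ and $j+\lambda$ its group either at least halves in size or loses $\Gamma$. Hence each class is active at $O(\lambda l)=O(l^2)$ values of $j$.

Define $f_j=w-\pi^*-u_j$, where the potential $u_j$ is zero on cores. Fix a class $i_0$ in each core. For an active class $i$ in the same $j$-group, let $u_j(i)$ be a multiple of $\gamma\tau_j$ nearest to
$$(\pi_{j+1}-\pi^*)(i)-(\pi_{j+1}-\pi^*)(i_0).$$
By (2) and Lemma 5, $|u_j(i)|=O(t\tau_j)$, so $u_j(i)$ costs one word. By (3) with $q=j+\lambda$, the function $f_j-(w-\pi_{j+1})$ is within $2D\gamma\tau_j$ of a constant on each $j$-group. Therefore

$$|\partial f_j-\partial(w-\pi_{j+1})|\le4D\gamma\tau_j\quad\text{on }H_j. \tag{5}$$

Let $q(j)$ be the largest $q\le J$ whose groups coincide with the $(j+\lambda)$-groups. Set $\beta_j=5D\gamma\tau_j$ on active classes and $\beta_j=2Dt\tau_{q(j)}$ on cores. Every arc of $H_j$ avoiding $X_0$ has $\partial f_j(b,a)\le\beta_j(a)+\beta_j(b)$. This follows from (5) if one end is active, and from (4) otherwise.

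The function $q(j)$ takes at most $t$ values, and $q(j)\ge j+\lambda$. Summing one geometric series for each value gives

$$\sum_j 2Dt\,\tau_{q(j)}/\tau_j\le4Dt^22^{-\lambda}\le n^{-7}. \tag{6}$$

In particular, $\beta_j\le5D\gamma\tau_j$ everywhere.

**The cuts.** Begin with $(B,X_0,\{E\})$. For $j=0,\dots,J-\lambda$, cut with $f_j$, $\beta_j$ and $s=\tau_j/4$, using the same random $\theta$ throughout.

By induction, all live pairs lie in $H_j$ before cut $j$, so Lemma 6 applies. Indeed, by Lemma 6 and (5), a pair that remains live after that cut has
$$\partial(w-\pi_{j+1})>-\tau_j/4-14D\gamma\tau_j\ge-\tau_{j+1}.$$
It thus lies in $G_{j+1}$, and also in $H_{j+1}$ because it avoids $X_0$. After the last cut, $f:=f_{J-\lambda}$ varies by at most $2^\lambda\tau_J$ on each block.

The cuts make a given flipped element $e$ an exception with probability at most $\sum_j8\beta_j(e)/\tau_j=O(D\gamma l^2)=O(1/l)$.

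If $\Gamma$ exists, it avoids $X_0$ and lies in a core at every $j$. Its arcs have $|\partial f_j|\le t\tau_J\le\beta_j$. For such an arc, the four values of $(f_j)_A$ and $(f_j)_B$ at its ends lie in an interval of length $3\beta_j$. So cut $j$ destroys the arc with probability at most $12\beta_j/\tau_j$. By (6), all of $\Gamma$ stays live except with probability at most $12Nn^{-7}$. By Markov's inequality, we can fix $\theta$ so that $|X|=O(r/l)$ and $\Gamma$, if it exists, stays live.

**Rounding.** The function $f$ differs from $w$ by a potential. If $\Gamma$ does not exist, the weights of any two members of $\mathcal F$ differ by at most $2^\lambda\tau_Jr<1$. Being integers, they are equal, and we take $C=B$ and $\bar w=0$.

Otherwise Lemma 3 gives $C\in\mathcal F$ with $|C\triangle B|\le 2N$ and $w(C)\ge w(B)+\tau_J/N^2$. Put $\omega=\tau_J/(N^2r)$. For $e$ in a block $P$, let
$$\bar w(e)=\big\lfloor(f(e)-\min\nolimits_Pf)/\omega\big\rfloor\le2^\lambda N^2r .$$
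If $C'\in\mathcal F$ and $\bar w(C')\ge\bar w(C)$, then $w(C')\ge w(C)-\omega|C\setminus C'|\ge w(B)$.

To specify $\mathcal P$ and $\bar w$, list $r$, $J$, $Q$, $\theta$, whether $\Gamma$ exists, the values taken by $q(\cdot)$, and the $O(tl^2)$ triples $(j,i,u_j(i))$ with $i$ active at $j$. Then $q(j)$ is the least listed value that is at least $j+\lambda$. ∎

### 4.3 Reducing the Dimension

Let $\bar\ell(e)=\lfloor r\ell(e)/\eta\rfloor$, coordinatewise. Bases $C,C'$ with the class counts of $B$ satisfy

$$\|\ell(C')-\ell(C)\|_\infty\le(\eta/r)\|\bar\ell(C')-\bar\ell(C)\|_\infty+\eta. \tag{7}$$

The *type* of $e$ consists of its class, $\bar\ell(e)$ and $\bar w(e)$. There are $n^{O(1)}$ types. Number them $1,2,\dots$, and let $\nu(e)$ be the number of the type of $e$. With $h=4(k+2)l$, define
$$F(e)=\big(\bar\ell(e),\bar w(e),\nu(e),\nu(e)^2,\dots,\nu(e)^h\big)\in\mathbb Z^d .$$
Here $d=O(l)$ and the entries are at most $2^{O(l^2)}$. Extend $F$ linearly to $\mathbb R^E$.

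Let $\mathcal Z$ be the space of vectors that vanish on $X$ and sum to zero on every class and every block. Put
$$K=\{F(z):z\in\mathcal Z,\ \|z\|_1\le2\},\qquad V=\operatorname{span}K .$$
The body $K$ is symmetric and shrinks as the state is refined. We use four facts.

* **(F1)** The $\bar\ell$-coordinates of points of $K$ are at most $r$ in absolute value, since $\bar\ell$ varies by at most $r$ on a class.
* **(F2)** If a linear function $\varphi$ is at most $\tau$ on $K$, then for some potential $\pi$, the function $\varphi\circ F-\pi$ varies by at most $\tau$ on $P\setminus X$ for every block $P$. The converse also holds. This is the duality between the $1$-norm on $\mathcal Z$ and the $\infty$-distance to $\mathcal Z^\perp$.
* **(F3)** Every nonzero vertex of $K$ equals $F(z)/j$ for some $z\in\{0,\pm1\}^E$ with $2j\le2t$ nonzero entries. Indeed, $\mathcal Z$ is the circulation space of the bipartite graph whose nodes are the classes and blocks and whose edges are the elements of $E\setminus X$. Circulations decompose into cycles without cancellation.
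* **(F4)** Some solution of a feasible system of linear inequalities in $q$ unknowns is specified by naming at most $q$ of the inequalities. Indeed, a minimal face is an affine space defined by that many tight inequalities.

**Lemma 8.** *From the state of Lemma 7 one can reach a state with $\dim V\le k+1$ and $|X|=O(r/l)$. In the process, $\mathcal F$ only shrinks, $\bar w(C)$ does not decrease, and each coordinate of $\bar\ell(C)$ changes by $O(l^4N^4r)$. The new partition is specified by $\tilde O(t)$ words.*

*Proof.* While $\dim V>k+1$, perform the following two steps.

**Moving the basis.** Choose a nonzero $g\in V$ whose first $k+1$ coordinates vanish. By John's theorem, $V$ has a Euclidean norm whose unit ball $\mathcal E$ satisfies $\mathcal E\subseteq K\subseteq\sqrt d\,\mathcal E$. Let $v$ be a unit vector with the largest $\bar w$-coordinate, and let $R=N^4$.

In the affine space $F(C)+V$, consider the closed balls of radius $R$ centered at $F(C)+Rv+\sigma g$, for $\sigma\ge0$. The first of them contains $F(C)$. Take the largest $\sigma$ whose ball contains $F(C')$ for some $C'\in\mathcal F$.

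Then $F(C')-F(C)=R(v+u)+\sigma g$ for some $u\in\mathcal E$. The choice of $v$ gives $\bar w(C')\ge\bar w(C)$, and (F1) gives $\|\bar\ell(C')-\bar\ell(C)\|_\infty\le2Rr$. Replace $C$ by $C'$.

By the maximality of $\sigma$, no point of $F(\mathcal F)$ lies in the interior of this ball. Let $\varphi$ be the inner product with the unit vector from $F(C)$ toward the center, extended linearly to $\mathbb R^d$. Then $1\le\max_K\varphi\le d$. For $C''\in\mathcal F$, the difference $y=F(C'')-F(C)$ satisfies
$$\varphi(y)\le\|y\|^2/2R .$$
If $|C''\triangle C|\le2N$, then $y\in NK$, so $\|y\|^2\le dN^2$. By Lemma 3, every short cycle therefore has $(\varphi\circ F)$-value at most $dN^3/2R\le d/N$.

**Refining the partition.** Fix a vertex $y_0$ of $K$ with $\varphi(y_0)\ge1$. Apply Lemma 4. By (F2), Lemma 5 then applies with $\tau=d$. It shows that the following system in $(\varphi,\pi)$ is feasible:
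$$\varphi(y_0)\ge1,\qquad\partial(\varphi\circ F-\pi)\le\gamma d\ \text{ on all live pairs}.$$
By (F3) and (F4), it has a solution specified by $O(t+d)$ words. Let $(\varphi,\pi)$ now denote that solution.

Cut with $f=\varphi\circ F-\pi$, $\beta=\gamma d$ and $s=1/(4d)$, choosing $\theta$ to create at most $8\gamma d^2r$ exceptions. By Lemma 6 and (F2), the new body lies in $K\cap\{|\varphi|\le1/(2d)\}$, where $K$ is the body at the start of the iteration.

By Brunn's theorem and symmetry, the section $K\cap\{\varphi=0\}$ is the largest of the sections parallel to it. Moreover, $K$ contains the double cone over this section with apexes $\pm y_0$. Hence the slab contains at most half the volume of $K$. So either $\dim V$ drops, or the volume of $K$ within $V$ halves.

**Counting iterations.** Measure volume in the standard metric of $\mathbb R^d$. Independent integer vectors have Gram determinant at least one. So by (F3), the volume of $K$ within $V$ lies between $t^{-d}/d!$ and $2^{O(l^3)}$. There are thus $O(l^3)$ iterations per dimension, and $O(l^4)$ in all. Each creates $O(r/l^7)$ exceptions and uses $O(t+d)$ words. ∎

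### 4.4 Recovering a Nearby Basis

*Proof.* (Lemma 2) Take the state of Lemma 8. Join two distinct types if some block contains an element of each outside $X$. We claim that only $O(t)$ types are non-isolated.

Take a spanning forest of this graph, and represent each of its edges by a witnessing pair of elements. These pairs also form a multigraph on the $t$ classes. A multigraph with $t$ nodes and at least $2t$ edges has a subgraph of minimum degree at least three, and hence a cycle of length at most $2\lceil\log_2t\rceil$. So if the forest has at least $2t+2(k+2)\lceil\log_2t\rceil$ edges, we can extract $k+2$ edge-disjoint cycles of at most that length.

Summing the signed differences of the pairs around each cycle gives $k+2$ vectors in $\mathcal Z$. Their vectors of sums over types are linearly independent, since they come from disjoint sets of forest edges. Together they involve at most $h$ types. By the Vandermonde determinant, their images under $F$ are linearly independent. This contradicts $\dim V\le k+1$ and proves the claim.

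Let $B'$ maximize $w$ among the members of $\mathcal F$ with the same type counts as $C$. It has the same $\bar w$ and $\bar\ell$ as $C$. Lemmas 7 and 8, together with (7), give
$$w(B')\ge w(B),\qquad\|\ell(B')-\ell(B)\|_\infty=O(l^4N^4\eta).$$
The second bound defines $\Lambda$.

By integrality and linear programming duality, there is a function $p$ on types such that $B'$ maximizes $w-p$ over $\Phi$. Thus $\partial(w-p)\le0$ on the live pairs of $B'$. A live pair that meets an isolated type lies entirely within that type. Setting $p=0$ on isolated types therefore preserves these inequalities. By (F4), we may take such a $p$ to be specified by $O(t)$ words.

Order $E$ first by $\mathcal P$, then by decreasing $w-p$, then by index. Let $A'$ be the greedy basis for this ordering. It is specified by $\tilde O(t)$ words.

Only $O(t)$ elements are tied under $w-p$. To see this, view disjoint tied pairs as edges on the non-isolated types, with one extra node for all other types. A cycle would give a nonzero $z\in\{0,\pm1\}^E$ with $p\cdot z=0$ and $(w-p)\cdot z=0$, contradicting (1).

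Let $Y$ consist of $X$ and the tied elements. Move $Y\cap B'$ to the front of the ordering and $Y\setminus B'$ to the end. Now $b$ precedes $a$ whenever $b\in B'$, $a\notin B'$ and $B'-b+a$ is a basis. Hence $B'$ is the greedy basis of the modified ordering. Moving one element changes the greedy basis by at most one exchange, so
$$|A'\triangle B'|\le2|Y|=O(r/l)+O(t)\le r/2,$$
provided that $c$ is a sufficiently large constant. ∎
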